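# A Short Proof for Distributed Transaction Scheduling in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharded blockchain spreads its accounts over $s$ shards, which must agree on an order for conflicting transactions. For a batch of transactions in a synchronous network, Adhikari, Busch and Popovic gave a distributed scheduler with competitive ratio $O(\mathcal A_{\mathcal{CS}}\log d\log s)$. Here $d$ is the largest distance from a transaction to an account it uses, and $\mathcal A_{\mathcal{CS}}$ is the ratio guaranteed by their greedy centralized scheduler on every sub-batch and for every coloring order. Their proof rests on a hierarchy of sparse covers. We give a short, self-contained proof of this guarantee in the same model, where scheduling messages are unrestricted in size and number. It uses a simpler deterministic scheduler, with no covers, leaders or preprocessing, that repeats one waiting rule $\lceil\log s\rceil+1$ times. The ratio improves to $O(\mathcal A_{\mathcal{CS}}(\log d+\log s))$ and includes the time spent computing the schedule. As a supplement, we recover the original product bound for an arbitrary centralized scheduler, this time with local leaders.

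## I. Introduction

Sharding lets a blockchain process many transactions at once by assigning its accounts to separate groups of nodes, the shards. A transaction starts at one shard and may use accounts held by several others. Conflicting transactions must run one after the other, and a scheduler tries to finish the whole batch as early as possible.

Adhikari, Busch and Popovic [1] analyze a centralized scheduler, in which one shard collects the batch and colors its conflict graph greedily. Their main result [1, Theorem 4] is that global knowledge of the batch can be given up at the cost of a factor $O(\log d\log s)$. To prove it, they cover the network with the layers and sublayers of clusters constructed in [2], give each cluster a leader, and run the centralized scheduler one sublayer at a time.

We show that this structure is unnecessary. A transaction can choose its own greedy color once the conflicting transactions ahead of it have chosen theirs. The only difficulty is to find an order without long chains of waiting, and greedy colorings of the two halves of the batch supply one. Each coloring met in this recursion is one that the centralized scheduler could have produced. Its approximation ratio therefore bounds the time to *compute* the schedule as well as the time to execute it.

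| Setting | Centralized, [1] | Centralized, here | Distributed, [1] | Algorithm 1, here |
|---|---|---|---|---|
| Greedy ratio $\mathcal A_{\mathcal{CS}}$ | $\mathcal A_{\mathcal{CS}}$ | $\mathcal A_{\mathcal{CS}}$ | $\mathcal A_{\mathcal{CS}}\log d\log s$ | $\mathcal A_{\mathcal{CS}}(\log d+\log s)$ |
| General graph | $kd$ | $kd$ | $kd\log d\log s$ | $kd\log s$ |
| Diameter $O(\log s)$ | $k\log s$ | $k\log s$ | $k\log d\log^2 s$ | $k\log^2 s$ |
| Random accesses | $k(k+\log s)\log D$ | $k(k+\log s)$ | $k(k+\log s)\log D\log d\log s$ | $k(k+\log s)\log s$ |
| Line | $k\sqrt d\log D$ | $k\sqrt d$ | $k\sqrt d\log D\log d\log s$ | $k\sqrt d\log s$ |

**Table I.** Ratios up to constant factors, where $k$ bounds the number of objects per transaction and $D$ is the network diameter. As in [1], the last four rows assume that all accesses to an object conflict, and the last two assume one transaction per shard. The random row has $s$ objects and holds with probability at least $1-1/s$.

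### A. Contributions

- **Distributed Scheduler:** We prove the main guarantee of [1], with the product of the logarithms replaced by their sum (Theorem 2). This covers both centralized schedulers of [1], with and without buckets. We replace the hierarchical algorithm of [1] rather than reanalyze it. The proof consists of two short inductions and uses no outside result.
- **Centralized Scheduler:** One estimate gives the remaining three theorems of [1], under the assumptions in Table I and without their $\log D$ factors (Theorem 1).
- **Arbitrary Centralized Schedulers:** The argument of [1] would also accept a scheduler that is not greedy. We recover this generality with the original ratio (Theorem 3).

Theorem 2 does not depend on Theorem 1 or Theorem 3.

**Paper Organization:** Section II reviews earlier work and Section III fixes the model. Section IV treats the centralized scheduler, and Section V proves the main theorem. Section VI handles arbitrary centralized schedulers, and Section VII concludes.

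## II. Related Work

The closest work is [1], from which we take the model, the commit protocol and the distance buckets. Later papers on dynamic arrivals [3] and on stability [4] also build their distributed schedulers from a cluster hierarchy with leaders. We know of no earlier proof of the guarantee of [1] that avoids the hierarchy.

Our tools are classical. Coloring two halves of a graph recursively and merging the results is the $O(\Delta\log n)$-round method for $n$ vertices and maximum degree $\Delta$. It is due to Goldberg, Plotkin and Shannon [5] and Awerbuch, Goldberg, Luby and Plotkin [6]; see [7] for its history and for faster algorithms. Waiting for higher-priority neighbors and then taking the least free color is the rule of Jones and Plassmann [8]. Distributed greedy coloring is also studied in [9]. Lynch [10] used colors to limit waiting chains in resource allocation, and Hay and Friedman [11] order blockchain transactions by color. The ball-growing argument in Section VI is that of Linial and Saks [12], following Awerbuch and Peleg [13].

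What we add is the observation that each stage of the recursion can be charged to a run of the centralized scheduler. We also implement the recursion so that the shards need not know $d$ or the degree of the conflict graph.

## III. Technical Preliminaries

Logarithms are base 2. Inside $O(\cdot)$, each logarithm is taken to be at least 1.

**a) Blockchain Sharding Model:** The shards are $S_0,\dots,S_{s-1}$. Each acts as one reliable party by means of internal consensus. Time passes in synchronous rounds. Any two shards can communicate, and the number of rounds a message takes is their *distance*. Distances form a metric known to the shards. As in [1], local computation is free, and scheduling messages are not limited in size or number.

**b) Transactions:** Every object (account) is held by one shard. A nonempty batch $\mathcal T$ is present at time 0. Each transaction $T$ is initially known only to its *home shard* $S_{h(T)}$, which acts on its behalf. It accesses at most $k$ objects, and the shards holding them are its *destination shards*.

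Let $r(T)$ be the largest distance from the home of $T$ to one of its destinations, or 1 if that distance is 0. Let $d=\max_T r(T)$, and let $l$ be the largest number of transactions that access one object.

**Definition 1 (Conflict).** Two transactions *conflict* when some object is accessed by both and written by at least one of them.

A transaction is executed by the four-step *commit protocol* of [1]: the home sends the subtransactions, the destinations vote, the home sends its decision, and the destinations apply it. We allot $4r(T)$ rounds to this protocol. A schedule is *valid* if the executions of conflicting transactions do not overlap.

Write $\mathrm{OPT}(X)$ for the least length of a valid schedule of $X\subseteq\mathcal T$, and put $\mathrm{OPT}=\mathrm{OPT}(\mathcal T)$. Deleting transactions keeps a schedule valid, so $\mathrm{OPT}(X)\le \mathrm{OPT}$. The main theorem uses no other property of the optimum.

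**c) Buckets and Colorings:** For $0\le q\le\lfloor\log d\rfloor$, put
$$B_q=\{T: 2^q\le r(T)<2^{q+1}\},\qquad \delta_q=2^{q+2}.$$
Let $q(T)$ be the index of the bucket containing $T$. Then
$$\delta_{q(T)}\le 4r(T)<2\delta_{q(T)},\qquad \max_q\delta_q\le 4d,\qquad \sum_q\delta_q<8d. \tag{1}$$

A *greedy coloring* of $X\subseteq\mathcal T$ lists $X$ in some order and gives each transaction the least positive integer not given to an earlier conflicting one. Since a transaction conflicts with at most $k(l-1)$ others, a greedy coloring uses at most $kl$ colors.

## IV. Centralized Scheduler

The centralized scheduler of [1] colors the batch greedily and executes the color classes one after another. Its bucket version does this for $B_0,B_1,\dots$ in turn. Following [1], we do not charge either version for collecting the batch.

Let $\mathcal A_{\mathcal{CS}}$ be an approximation ratio of either version. That is, the scheduler finishes every $X\subseteq\mathcal T$ within $\mathcal A_{\mathcal{CS}}\cdot\mathrm{OPT}(X)$ rounds, whichever order the coloring uses. This is how the ratio is used in [1], where the order is left unspecified and the scheduler is applied to sub-batches.

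The rest of this section gives the explicit ratios. For these we assume, as the analysis in [1] does, that accesses are *exclusive*: any two transactions sharing an object conflict. A *line instance* has its shards at consecutive integer points of a line, with at most one transaction per shard. A *random instance* has $s$ objects and $s$ transactions, each of which independently picks a uniformly random set of $k$ objects.

**Lemma 1 (Lower Bound).** *With exclusive accesses, $\mathrm{OPT}\ge\max\{l,d\}$. For line instances, also $\mathrm{OPT}\ge l^2/4$.*

*Proof.* Each $T$ takes at least $r(T)\geq 1$ rounds, and the $l$ users of the busiest object run at disjoint times. This gives the first bound. On the line, the $j$th nearest of these users has $r(T)\ge\max\{1,\lfloor j/2\rfloor\}$. These values sum to $1+\lfloor l^2/4\rfloor$. ∎

**Lemma 2 (Upper Bound).** *Both versions of the centralized scheduler finish within $16kld$ rounds.*

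*Proof.* Without buckets, there are at most $kl$ colors, each taking at most $4d$ rounds. With buckets, (1) bounds the time by $\sum_q 2\delta_q kl\le16kld$. ∎

**Theorem 1.** *With exclusive accesses, $kld/\mathrm{OPT}$, and hence the ratio attained on $\mathcal T$ by either centralized scheduler, is*

1. *$O(kd)$ on every shard graph;*
2. *$O(k(k+\log s))$ for a random instance, with probability at least $1-1/s$;*
3. *$O(k\sqrt d)$ for line instances.*

*Proof.* Part 1 follows from $\mathrm{OPT}\ge l$. Part 3 follows from $\mathrm{OPT}\ge\sqrt{d\cdot l^2/4}=l\sqrt d/2$.

For part 2, $\mathrm{OPT}\ge d$ gives $kld/\mathrm{OPT}\le kl$. Put $m=\lceil 2ek+2\log s\rceil$. A fixed object has at least $m$ users with probability at most
$$\binom sm (k/s)^m\le (ek/m)^m\le 2^{-m}\le s^{-2}.$$
A union bound over the objects gives $l<m$ with probability at least $1-1/s$. ∎

Part 1 gives $O(k\log s)$ for graphs of diameter $O(\log s)$, such as the hypercube and the butterfly. It gives $O(k)$ for the unit clique, where [1] lists the centralized bound as its distributed bound too.

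## V. Distributed Scheduler

### A. Sweeps

At time 0, every transaction *announces* its name, home, bucket and accesses to its destination shards. Later it may *post* further messages to them. A destination shard forwards every announcement and post to the homes of the conflicting transactions it knows about. It also keeps a copy for those whose announcements arrive later.

Let $N(T)$ be the set of transactions $U$ that conflict with $T$ and have $q(U)\le q(T)$. Then:

> $(\ast)$ Whatever $U\in N(T)$ announces or posts at time $t\ge0$ reaches $T$ by time $t+\delta_{q(T)}$.

Indeed, by (1) both homes are within distance $\delta_{q(T)}/2$ of the shard holding an object on which they conflict. By time $t+\delta_{q(T)}/2$, that shard has both the message of $U$ and the announcement of $T$. Forwarding takes at most $\delta_{q(T)}/2$ more rounds. In particular, $T$ knows all of $N(T)$ at time $\delta_{q(T)}$.

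A *sweep* runs on a set $X\subseteq\mathcal T$ whose membership can be read from the announcements. Each $T\in X$ has an *action*, lasting at most $4r(T)$ rounds, and a *rank* from a totally ordered set. The ranks must be *proper*, meaning that conflicting members of the same bucket have different ranks. The *key* of $T$ is the pair ($q(T)$, rank of $T$), and keys are compared lexicographically. Each $T\in X$ proceeds as follows, tagging its posts with the sweep they belong to.

1. Post the rank.
2. Wait until time $\delta_{q(T)}$, if it has not yet passed. Wait for the rank of every member of $N(T)\cap X$, and for the result of each such member whose key is smaller.
3. Perform the action, then post its result.

**Lemma 3 (Sweep).** *In a sweep, the actions of conflicting transactions do not overlap. If all ranks are posted by time $t$, and $X\cap B_q$ uses at most $m_q$ ranks for each $q$, then all results are posted by time $t+3\sum_q m_q\delta_q$.*

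*Proof.* Conflicting members have different keys. If $U$ has the smaller key and $T$ the larger, then $U\in N(T)$, so $T$ waits for $U$ to finish.

Let $\kappa_1<\kappa_2<\cdots$ be the keys in use, and let $q_j$ be the bucket index in $\kappa_j$. Put $t_0=t$ and $t_j=t_{j-1}+3\delta_{q_j}$. We show by induction that a transaction with key $\kappa_j$ posts its result by time $t_j$. Everything it waits for is posted by time $t_{j-1}$, so by $(\ast)$ its wait ends by time $t_{j-1}+\delta_{q_j}$. By (1), its action takes at most $2\delta_{q_j}$ more rounds. ∎

### B. Distributed Scheduling Algorithm

Let $b=\lceil\log s\rceil$. For $0\le i\le b$, the *$i$-group* of $T$ consists of the transactions $U$ with
$$q(U)=q(T)\quad\text{and}\quad\lfloor h(U)/2^i\rfloor=\lfloor h(T)/2^i\rfloor .$$
A $0$-group has a single home shard, and a $b$-group is a whole bucket. For $i\geq1$, an $i$-group is the union of at most two $(i-1)$-groups. These are told apart by the bit $\beta_i(T)=\lfloor h(T)/2^{i-1}\rfloor \bmod 2$.

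> **Algorithm 1: LeaderlessScheduler** (run for each $T$ by its home shard)
>
> *Phase 1: coloring*
>
> 1. Announce $T$. The home shard greedily colors each of its $0$-groups, which gives $T$ a color $c_0(T)$.
> 2. For $i=1,\dots,b$, take part in a sweep on the $i$-group of $T$ with rank $2c_{i-1}(T)-\beta_i(T)$. The action sets $c_i(T)$ to the least positive integer that is not among the results $T$ waited for. The result is $c_i(T)$.
>
> *Phase 2: committing*
>
> 3. Take part in a sweep on $\mathcal T$ with rank $c_b(T)$. The action is the commit protocol, and the result is "done".

Every message travels between the home of a transaction and one of its destinations. No shard needs to know $d$, $k$ or $l$, and there is no global barrier between sweeps.

**Example 1.** Let $T_0,\dots,T_3$ lie in one bucket, with $h(T_j)=j$, and let only consecutive transactions conflict. All start with color 1. The first sweep uses ranks $(2,1,2,1)$ and returns colors $(2,1,2,1)$. The second uses ranks $(4,2,3,1)$ and returns the same colors. Thus $T_1$ and $T_3$ can commit in parallel, followed by $T_0$ and $T_2$.

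### C. Analysis

Let $\xi_q$ be the largest number of colors in any greedy coloring of any subset of $B_q$.

**Lemma 4 (Coloring).** *For $0\le i\le b$, the map $c_i$ is a greedy coloring of each $i$-group, and every $T\in B_q$ knows $c_i(T)$ by time $6i\,\xi_q\delta_q$.*

*Proof.* We use induction on $i$, and the case $i=0$ is immediate. Consider an $i$-group in $B_q$ with $i\ge1$, and two conflicting members of it. If their bits $\beta_i$ differ, their ranks have different parity. Otherwise they lie in one $(i-1)$-group, so their colors $c_{i-1}$ differ, and so do their ranks. Hence the ranks are proper. They lie in $\{1,\dots,2\xi_q\}$ and are posted by time $6(i-1)\xi_q\delta_q$, so Lemma 3 gives the time bound.

Now list the group by increasing rank, breaking ties arbitrarily. The conflicting transactions listed before $T$ are exactly those whose results $T$ waited for. Therefore $c_i$ is the greedy coloring for this list. ∎

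**Theorem 2 (Main Theorem).** *Let $\mathcal A_{\mathcal{CS}}$ be an approximation ratio of the greedy centralized scheduler, with or without buckets, as defined in Section IV. On every shard graph and every batch, Algorithm 1 produces a valid schedule. Counting all communication, it finishes within*
$$\bigl(6\lceil\log s\rceil+3\lfloor\log d\rfloor+3\bigr)\,\mathcal A_{\mathcal{CS}}\cdot\mathrm{OPT}$$
*rounds. Its competitive ratio is therefore $O(\mathcal A_{\mathcal{CS}}(\log d+\log s))$, and in particular $O(\mathcal A_{\mathcal{CS}}\log d\log s)$.*

*Proof.* By Lemma 4, the ranks of Phase 2 are proper, bucket $B_q$ uses at most $\xi_q$ of them, and all are posted by time $6b\max_q\xi_q\delta_q$. By Lemma 3, the schedule is valid and ends by time
$$6b\max_q\xi_q\delta_q+3\sum_{q=0}^{\lfloor\log d\rfloor}\xi_q\delta_q. \tag{2}$$

Fix $q$, and choose $X\subseteq B_q$ and an order in which the greedy coloring of $X$ uses $\xi_q$ colors. Run the centralized scheduler on $X$ in this order. Its two versions agree, because $X$ lies in one bucket. By (1), each color takes at least $\delta_q$ rounds, so
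$$\xi_q\delta_q\le\mathcal A_{\mathcal{CS}}\cdot\mathrm{OPT}(X)\le\mathcal A_{\mathcal{CS}}\cdot\mathrm{OPT}.$$
Substituting this into (2) proves the theorem. ∎

**Corollary 1.** *Algorithm 1 finishes within $24(\lceil\log s\rceil+1)kld$ rounds. With exclusive accesses, its ratio is $O(kd\log s)$ on every shard graph and $O(k\sqrt d\log s)$ for line instances. For a random instance with exclusive accesses, it is $O(k(k+\log s)\log s)$ with probability at least $1-1/s$.*

*Proof.* Substitute $\xi_q\le kl$ and (1) into (2), and apply Theorem 1. ∎

## VI. Invocation of an Arbitrary Centralized Scheduler

Now let $\mathcal{CS}$ be any algorithm that gives each $X\subseteq\mathcal T$ a valid schedule of length at most $\mathcal A\cdot\mathrm{OPT}(X)$. To call it, some shard must collect its input, so we use local leaders. Phase 2 is still a single sweep, and only its ranks change. We need the following classical fact [12], [13], whose proof we include.

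**Lemma 5 (Ball Growing).** *For every $R>0$, each shard can be given one of $\lfloor\log s\rfloor+1$ classes, and a leader within distance $R\lfloor\log s\rfloor$, so that shards of the same class at distance at most $R$ have the same leader.*

*Proof.* Build the classes one at a time. To start a class, let $W$ be the set of shards that have no class yet. While $W$ is nonempty, pick $v\in W$, and let $W_j$ be the set of members of $W$ within distance $jR$ of $v$. Take the least $j\ge0$ with $|W_{j+1}|\le2|W_j|$. Give the members of $W_j$ the current class and the leader $v$, and delete $W_{j+1}$ from $W$.

By minimality, $2^j\le|W_j|\le s$, which bounds the distance to the leader. By the triangle inequality, every shard left in $W$ is farther than $R$ from $W_j$, which gives the required separation. At least half of each deleted set receives the class. So each class at least halves the number of shards without one. ∎

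**Theorem 3.** *For every such $\mathcal{CS}$, there is a distributed scheduler with competitive ratio $O(\mathcal A\log d\log s)$, counting all communication, that sends information about a transaction only to distance $O(d\log s)$ from its home.*

*Proof.* For each $q$, fix in advance the classes and leaders of Lemma 5 with $R=\delta_q$. At time 0, each $T\in B_q$ is announced and is also sent to the leader of its home. At time $\delta_q\lfloor\log s\rfloor$, each leader runs $\mathcal{CS}$ on the members of $B_q$ that it has received. It returns their start times $\sigma(T)$, measured from the beginning of that schedule. Then $T$ joins the sweep of Phase 2 with the lexicographically ordered rank
$$\bigl(\text{class of its home},\ \lfloor\sigma(T)/\delta_q\rfloor\bigr).$$

These ranks are proper. The homes of two conflicting members of $B_q$ are within distance $\delta_q$, so if their classes agree, they have the same leader. In that case their start times differ by at least $\delta_q$, by validity and (1).

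Since $0\le\sigma(T)\le\mathcal A\cdot\mathrm{OPT}-\delta_q$, bucket $B_q$ uses at most $(\log s+1)\mathcal A\cdot\mathrm{OPT}/\delta_q$ ranks. All ranks are posted by time $8d\log s$. By Lemma 3, the schedule is valid and ends by time
$$8d\log s+3(\log d+1)(\log s+1)\,\mathcal A\cdot\mathrm{OPT}.$$
The ratio follows because $d\le\mathrm{OPT}$ and $\mathcal A\ge1$. Information about $T$ is sent only to its leader, its destinations and the homes of conflicting transactions, all within distance $O(d\log s)$ of its home. ∎

## VII. Conclusions

In the synchronous batch model, the distributed guarantee of [1] follows from one waiting rule, used $\lceil\log s\rceil$ times to color and once to commit. For the greedy schedulers of [1], this removes the sparse covers and the leaders, and it lowers the overhead from $O(\log d\log s)$ to $O(\log d+\log s)$.

Our bounds concern time only. Each transaction makes $O(\log s)$ posts, and each post is forwarded to the transactions it conflicts with, so the message count can exceed that of a leader-based scheduler. We leave open whether the argument extends to links of bounded capacity or to dynamic arrivals.
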